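# Semidefinite block sizes of Γ-robust monotone linear complementarity problems with ellipsoidal uncertainty sets

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider linear complementarity problems (LCPs) whose matrix depends affinely on uncertain parameters and is monotone in every scenario. We ask how large the linear matrix inequalities (LMIs) in an exact Γ-robust counterpart have to be, if any finite number of LMIs and auxiliary variables is allowed. Here, exact means that the counterpart describes the ρ-robust solutions. For the ellipsoidal set in which at most Γ parameters deviate, the worst-case order is 2 for Γ = 1, is 3 for Γ = 2, and is unbounded for Γ ≥ 3. For the convex set with an ℓ₁-budget Γ, it is unbounded as soon as Γ ≥ 2 and there are three parameters. In the unbounded cases, there are instances with $n$ variables and three parameters that require LMIs of order $\Omega(n^{1/8})$. The obstruction requires singular scenarios: if all scenario matrices are positive definite, a second-order cone counterpart exists for every Γ.

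*Keywords:* robust optimization; linear complementarity problems; ellipsoidal uncertainty sets; semidefinite extension degree; factor width

## 1. Introduction

Many equilibrium models for markets, games, and traffic networks are linear complementarity problems (LCPs); see Cottle et al. (2009). If the data are uncertain, one can minimize the largest gap over an uncertainty set. This approach was developed by Wu et al. (2011) and Xie and Shanbhag (2016). Krebs and Schmidt (2020) combined it with the budget Γ of Bertsimas and Sim (2004).

Krebs et al. (2022) treat two ellipsoidal versions. In the first, at most Γ entries of the parameter vector are nonzero. In the second, which is convex, its ℓ₁-norm is at most Γ. For an uncertain matrix, they assume that the nominal matrix and each perturbation matrix are positive semidefinite. They obtain a second-order cone program (SOCP) for the second set and a nonconvex model for the first.

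Their assumption excludes, for instance, an uncertain interaction between two variables, because the corresponding perturbation matrix is indefinite. A natural alternative is to ask that every scenario be a monotone LCP. The counterpart is then convex. By the technique of Marandi et al. (2022), it is a semidefinite program with a linear matrix inequality (LMI) of order $n+1$, where $n$ is the number of variables. However, only a few parameters deviate at a time. This leads to the question studied here: *does the budget Γ bound the order of the LMIs that the counterpart needs?*

The smallest order that suffices to describe a convex set is its semidefinite extension degree (Averkov, 2019; Scheiderer, 2021). Fawzi (2019) proved that the $3\times3$ semidefinite cone has no second-order cone representation. From this, Ahmadi et al. (2024) derived a robust convex quadratic constraint without such a representation, whose matrix is a polynomial of degree 16 in one parameter. We are not aware of earlier lower bounds for affine ellipsoidal uncertainty under which every scenario is convex.

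The closest structural result is due to Netzer (2026). He shows that a Hermitian pencil that is positive semidefinite on the three-dimensional ball need not be a sum of such pencils supported on subspaces of bounded dimension. We meet the same threshold of three parameters. His examples do not answer our question, though. They have constant rank on the sphere, and we show that this leads to counterparts with LMIs of order at most five.

We contribute three results, all for LCPs that are monotone in every scenario. First, we introduce the *width* $w$ of the family of scenario matrices. For $w\ge1$, LMIs of order $w+1$ suffice, and every such family gives rise to an LCP for which they are necessary. Second, we construct families with three parameters and arbitrarily large width. Third, we determine the worst-case order for both uncertainty sets and every integer Γ. For the nonconvex set, it is 2, 3, and unbounded for Γ = 1, Γ = 2, and Γ ≥ 3, respectively. For the convex set with at least three parameters, it is already unbounded at Γ = 2. At this budget, the nonconvex set is thus the one that admits small LMIs.

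Section 2 fixes the model and defines the width. Counterparts with small LMIs are derived in Section 3. Section 4 contains the lower bounds and the resulting classification, and Section 5 lists open questions.

## 2. Problem statement

Let $q,\ M^0,\dots,M^m$ be the data of the uncertain LCP

$$0\le x\perp M(u)x+q\ge0,\qquad M(u):=M^0+\sum_{l\in[m]}u_lM^l,\qquad u\in\mathcal U,$$

with $x\in\mathbb R^n$ and $[m]:=\{1,\dots,m\}$. For an integer $\Gamma\in[m]$, the uncertainty sets of Krebs et al. (2022) are

$$\mathring{\mathcal U}^2_\Gamma:=\{u\in\mathbb R^m:\|u\|_2\le1,\ |\{l:u_l\ne0\}|\le\Gamma\},$$

$$\mathcal U^2_\Gamma:=\{u\in\mathbb R^m:\|u\|_2\le1,\ \|u\|_1\le\Gamma\}.$$

With the gap function $g(x;u):=x^\top(M(u)x+q)$, the robust counterpart minimizes $\rho$ over

$$\mathcal E:=\{(x,\rho):x\ge0,\ M(u)x+q\ge0,\ g(x;u)\le\rho\ \text{ for all }u\in\mathcal U\}.$$

The section $\mathcal X_\rho:=\{x:(x,\rho)\in\mathcal E\}$ is the set of ρ-robust solutions.

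**Assumption 1.** *The matrix $A(u):=\frac12(M(u)+M(u)^\top)$ is positive semidefinite for every $u\in\mathcal U$.*

We write $A(u)=A^0+\sum_lu_lA^l$ and call an affine family of symmetric matrices a *pencil*. Under Assumption 1, the sets $\mathcal E$ and $\mathcal X_\rho$ are closed and convex.

For a convex set $\mathcal C$, let $\operatorname{sxdeg}(\mathcal C)$ be the smallest $k\ge1$ such that $\mathcal C$ is a projection of the solution set of finitely many LMIs of order at most $k$. The set is second-order cone representable if and only if $\operatorname{sxdeg}(\mathcal C)\le2$ (Scheiderer, 2021). Clearly, $\operatorname{sxdeg}(\mathcal X_\rho)\le\operatorname{sxdeg}(\mathcal E)$. Our goal is to compute

$$\kappa(\mathcal U):=\sup\operatorname{sxdeg}(\mathcal E),$$

where the supremum is over all $n$ and all data satisfying Assumption 1.

**Definition 1.** Let $A(u)$, $u\in\mathcal U$, be positive semidefinite matrices. Their *width* $w(A)$ is the smallest $k$ for which there are finitely many subspaces $V_1,\dots,V_J$ of dimension at most $k$ such that every $A(u)$ is a finite sum

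$$A(u)=\sum_ia_ia_i^\top,\qquad a_i\in V_1\cup\dots\cup V_J. \tag{1}$$

The subspaces are fixed, whereas the vectors $a_i$ may depend on $u$ in any way. Restricting to coordinate subspaces gives the factor width of Boman et al. (2005). Cones generated by general families of subspaces appear in Permenter and Parrilo (2018).

The matrices of the form (1) make up a convex cone. For a pencil, it therefore suffices to verify (1) on a subset of $\mathcal U$ whose convex hull contains $\mathcal U$.

**Lemma 1.** *The width has the following properties.*

*(a) For a constant matrix $T$, we have $w(T^\top AT)\le w(A)$.*

*(b) The width of a block-diagonal family is the largest width of its blocks.*

*(c) If the matrices $E(u)\succeq0$ have their ranges in a fixed subspace $R$, then $w(A)\le w(A+E)+\dim R$.*

*Proof.* For (a), use the subspaces $T^\top V_j$. For (b), one inequality follows from (a) and the other by decomposing each block separately.

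For (c), fix $u$ and write a decomposition (1) of $A+E$ as $PP^\top$, where the columns of $P$ are the vectors $a_i$. Append zero columns until $P$ has at least twice as many columns as rows. Since $P$ and $(A^{1/2},E^{1/2},0)$ have the same product with their transposes, there is an orthogonal matrix $O$ with $P=(A^{1/2},E^{1/2},0)\,O$. The matrix $P':=(A^{1/2},0,0)\,O$ satisfies $P'P'^\top=A$, and the columns of $P-P'$ lie in $R$. Hence, each column of $P'$ lies in one of the subspaces $V_j+R$. □

## 3. Tractable counterparts

Throughout this section, $\mathcal U$ is one of the sets $\mathring{\mathcal U}^2_\Gamma$ and $\mathcal U^2_\Gamma$. Its support function is $\sigma(v):=\max_{u\in\mathcal U}u^\top v$.

### 3.1. A counterpart for a given width

We first check that the uncertainty sets themselves require no large LMIs.

**Lemma 2.** *The inequality $\sigma(v)\le\mu$ is second-order cone representable in $(v,\mu)$.*

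*Proof.* We start from the dualizations in the proofs of Theorems 1 and 2 in Krebs et al. (2022). For $\mathcal U^2_\Gamma$, the inequality holds if and only if there are $\alpha,\beta\ge0$ with $\Gamma\alpha+\|\beta\|_2\le\mu$ and $|v_l|\le\alpha+\beta_l$ for all $l$. For $\mathring{\mathcal U}^2_\Gamma$, one has

$$\sigma(v)^2=\min\Big\{\Gamma\alpha+\sum_l\beta_l:\ \alpha,\beta\ge0,\ v_l^2\le\alpha+\beta_l,\ l\in[m]\Big\}.$$

If $\mu>0$, we divide $\alpha$ and $\beta$ by $\mu$ and see that $\sigma(v)\le\mu$ is equivalent to the solvability of

$$\alpha,\beta\ge0,\qquad\Gamma\alpha+\sum_l\beta_l\le\mu,\qquad v_l^2\le\mu(\alpha+\beta_l),\quad l\in[m].$$

The equivalence is immediate for $\mu\le0$. The last inequalities are rotated second-order cone constraints. □

**Remark 1.** For $\mathring{\mathcal U}^2_\Gamma$, the function $\sigma$ is the dual of the Γ-support norm of Argyriou et al. (2012). For both sets, it is nondecreasing on $\mathbb R^m_{\ge0}$. If $M^0,\dots,M^m$ are positive semidefinite, the worst-case gap is therefore modeled by $x^\top(M^0x+q)+\sigma(v)$ with $v_l\ge x^\top M^lx$. Under the assumption of Krebs et al. (2022), both sets thus yield an SOCP, and the nonconvexity of their Model (18) can be removed.

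The next theorem refines the substitution $W\succeq xx^\top$ of Marandi et al. (2022), which is the case $J=1$ and $Q_1=I$. We write $\langle A,W\rangle:=\operatorname{tr}(AW)$.

**Theorem 1.** *Suppose that Assumption 1 holds and that (1) holds for subspaces $V_j$ with basis matrices $Q_j$. Then $(x,\rho)\in\mathcal E$ if and only if $x\ge0$ and there is a symmetric matrix $W$ with*

$$q^\top x+\langle A^0,W\rangle+\sigma\big((\langle A^l,W\rangle)_{l\in[m]}\big)\le\rho, \tag{2a}$$

$$\sigma\big((-M^l_{i,\cdot}x)_{l\in[m]}\big)\le M^0_{i,\cdot}x+q_i,\qquad i\in[n], \tag{2b}$$

$$\begin{pmatrix}1&x^\top Q_j\\Q_j^\top x&Q_j^\top WQ_j\end{pmatrix}\succeq0,\qquad j\in[J]. \tag{2c}$$

*In particular, $\operatorname{sxdeg}(\mathcal E)\le\max\{2,w(A)+1\}$.*

*Proof.* Constraint (2b) says that $M(u)x+q\ge0$ for all $u\in\mathcal U$. If $(x,\rho)\in\mathcal E$, then $W=xx^\top$ satisfies (2).

Conversely, a Schur complement in (2c) gives $(a^\top x)^2\le a^\top Wa$ for all $a\in V_j$. Summing over the decomposition (1) yields $x^\top A(u)x\le\langle A(u),W\rangle$. By (2a), it follows that $g(x;u)\le\rho$ for all $u\in\mathcal U$. The last claim follows from Lemma 2. □

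### 3.2. Scenario matrices of small width

For $L\subseteq[m]$, let $\mathbb S_L$ be the unit sphere of the coordinate subspace indexed by $L$.

**Theorem 2.** *Suppose that Assumption 1 holds.*

*(a) If $\Gamma=1$, or if $A(u)$ is positive definite for all $u\in\mathcal U$, then $w(A)\le1$.*

*(b) If $\mathcal U=\mathring{\mathcal U}^2_2$, then $w(A)\le2$, and $nm(m-1)$ subspaces suffice.*

*(c) If $\mathcal U=\mathring{\mathcal U}^2_\Gamma$ and the rank of $A(u)$ is constant on each sphere $\mathbb S_L$ with $|L|=\Gamma$, then $w(A)\le\Gamma+1$.*

*Proof.* (a) For $\Gamma=1$, the convex hull of $\mathcal U$ is a polytope, and we take spectral decompositions of $A(u)$ at its vertices.

For the second case, we show that every compact set of positive definite matrices has width at most one. Each of its elements lies in the interior of a simplex whose vertices are positive definite. Finitely many of these simplices cover the set, and we take spectral decompositions of their vertices.

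(b) Fix $L=\{l,l'\}$. The points of $\mathbb S_L$ are given by $(u_l,u_{l'})=(y_1^2-y_2^2,\,2y_1y_2)$ with $\|y\|_2=1$. Hence, the biquadratic form

$$x^\top\big((y_1^2+y_2^2)A^0+(y_1^2-y_2^2)A^l+2y_1y_2A^{l'}\big)x$$

is nonnegative. By Calderón (1973), every nonnegative biquadratic form on $\mathbb R^n\times\mathbb R^2$ is a sum of squares of bilinear forms. Diagonalizing the Gram matrix shows that $2n$ squares suffice. Thus, there are constant vectors $b_i,b_i'$ with

$$A(u)=\sum_{i\in[2n]}(y_1b_i+y_2b_i')(y_1b_i+y_2b_i')^\top,\qquad u\in\mathbb S_L.$$

We take the subspaces $\operatorname{span}\{b_i,b_i'\}$ for all $\binom m2$ sets $L$.

(c) On $\mathbb S_L$, the Moore–Penrose inverse $A(u)^+$ is continuous because the rank is constant. So

$$H(u):=A(u)^++I-A(u)^+A(u)$$

is continuous and positive definite, and $A(u)=A(u)H(u)A(u)$. By the argument in (a), there are finitely many constant vectors $v_j$ such that $H(u)=\sum_j\lambda_j(u)v_jv_j^\top$ with $\lambda_j(u)\ge0$. Consequently,

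$$A(u)=\sum_j\lambda_j(u)\,(A(u)v_j)(A(u)v_j)^\top .$$

The vector $A(u)v_j$ lies in the span of the $\Gamma+1$ constant vectors $A^lv_j$, $l\in\{0\}\cup L$. □

Theorems 1 and 2 together give the following counterparts.

**Corollary 1.** *Under Assumption 1, the robust counterpart is an SOCP in case (a) of Theorem 2. In case (b), it consists of second-order cone constraints and at most $nm(m-1)$ LMIs of order at most three. In case (c), LMIs of order $\Gamma+2$ suffice.*

In the positive definite case and in case (c), the number of constraints depends on the data, and we claim no polynomial bound on it.

## 4. Lower bounds

We now show that the width is also an obstruction, and then that it can be arbitrarily large.

### 4.1. From a counterpart to the width

We use the following consequence of the factorization theorem of Gouveia et al. (2013).

**Theorem 3** (Theorem 2.10 and Remark 2.12 in Scheiderer (2021)). *Let $\mathcal C$ be a closed convex set with $\operatorname{sxdeg}(\mathcal C)\le k$. Then there are finitely many linear spaces $\mathcal F_1,\dots,\mathcal F_J$ of semialgebraic functions on $\mathcal C$, each of dimension at most $k$, with the following property. Every affine function that is nonnegative on $\mathcal C$ equals, on $\mathcal C$, a finite sum of squares of functions from $\mathcal F_1\cup\dots\cup\mathcal F_J$.*

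Let $\mathcal U\subseteq[-1,1]^m$ be nonempty and compact. Let $B(u)=B^0+\sum_lu_lB^l$ be a pencil of order $N$ that is positive semidefinite on $\mathcal U$. With $B$ we associate the uncertain LCP in $n=N+2m+1$ variables given by

$$M(u):=\operatorname{diag}\big(B(u),\,1+u_1,\dots,1+u_m,\,1-u_1,\dots,1-u_m,\,0\big),\qquad q:=e, \tag{3}$$

where $e$ is the vector of all ones. This instance is symmetric and satisfies Assumption 1.

The additional variables will let us move along a manifold on which all scenarios have the same gap. We then compare second-order terms at a smooth point, in the spirit of the local arguments of Scheiderer (2018).

**Theorem 4.** *Consider Instance (3) with $\rho=4m+1$.*

*(a) We have $\operatorname{sxdeg}(\mathcal X_\rho)\ge w(B)+1-m$.*

*(b) If $B=I_r\otimes A$ for a pencil $A$ of order $N_0$ and $r>mN_0$, then $\operatorname{sxdeg}(\mathcal X_\rho)\ge w(A)+1$.*

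*Proof.* Let $k:=\operatorname{sxdeg}(\mathcal X_\rho)$, which we may assume to be finite. Split $x=(z,v,v',\theta)$ according to the blocks in (3). For small $z\in\mathbb R^N$, define $x(z)$ by

$$v_l(z):=\sqrt{1-z^\top B^lz},\qquad v_l'(z):=1,\qquad l\in[m],$$

$$\theta(z):=\rho-e^\top z-z^\top B^0z-\sum_{l\in[m]}\big(v_l(z)^2+v_l(z)+2\big).$$

The coefficient of $u_l$ in $g(x(z);u)$ is $z^\top B^lz+v_l(z)^2-1=0$. By the choice of $\theta$, we obtain

$$g(x(z);u)=\rho\quad\text{for all }u\in\mathcal U. \tag{4}$$

Moreover, $\theta(0)=1$, and $B(u)z+e\ge0$ holds for small $z$, uniformly in $u$. Hence, for sufficiently small $\epsilon>0$, the smooth semialgebraic map $z\mapsto x(z)$ sends $Z:=(0,\epsilon)^N$ into $\mathcal X_\rho$.

We compose the spaces from Theorem 3 with this map and denote the results by $\mathcal F_j$ again. Semialgebraic functions are continuously differentiable on an open dense set, so all functions in these finite-dimensional spaces are so on a common open dense set $Z'\subseteq Z$. The common zero set of $\mathcal F_j$ is closed in $Z'$, so its boundary is nowhere dense. Choose $\bar z\in Z'$ outside all these boundaries and put

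$$V_j:=\{\nabla\psi(\bar z):\psi\in\mathcal F_j,\ \psi(\bar z)=0\}.$$

For each $j$, either all functions in $\mathcal F_j$ vanish near $\bar z$, or one of them is nonzero at $\bar z$. In both cases, $\dim V_j\le k-1$. Note that $\bar z$ and the $V_j$ do not depend on $u$.

Now let $\bar x:=x(\bar z)$ and fix any $u\in\mathcal U$. The function

$$\ell_u(x):=\rho-g(x;u)+(x-\bar x)^\top M(u)(x-\bar x)$$

is affine in $x$, because the quadratic terms cancel. It is nonnegative on $\mathcal X_\rho$. By (4) and Theorem 3, there are functions $\psi_i\in\bigcup_j\mathcal F_j$ with

$$(x(z)-\bar x)^\top M(u)(x(z)-\bar x)=\sum_i\psi_i(z)^2,\qquad z\in Z.$$

Taking $z=\bar z$ shows that $\psi_i(\bar z)=0$ for all $i$. Next, set $z=\bar z+\tau d$, divide by $\tau^2$, and let $\tau\to0$. Since $d$ is arbitrary, we obtain

$$B(u)+D^\top\operatorname{diag}(1+u_1,\dots,1+u_m)\,D=\sum_i\nabla\psi_i(\bar z)\nabla\psi_i(\bar z)^\top, \tag{5}$$

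where $D\in\mathbb R^{m\times N}$ is the Jacobian of $v$ at $\bar z$. Thus, the family on the left-hand side of (5) has width at most $k-1$.

Claim (a) follows from Lemma 1(c) with $R=\operatorname{range}(D^\top)$.

For (b), write $D=(D_1,\dots,D_r)$ with $D_i\in\mathbb R^{m\times N_0}$. Since $r>mN_0$, there is a unit vector $\gamma\in\mathbb R^r$ with $\sum_i\gamma_iD_i=0$. The matrix $T:=\gamma\otimes I_{N_0}$ satisfies $DT=0$ and $T^\top B(u)T=A(u)$. Lemma 1(a), applied to (5), gives $w(A)\le k-1$. □

By Lemma 1(b), the family $M$ in case (b) has width $\max\{1,w(A)\}$. So Theorem 1 is sharp for every positive width that occurs.

**Corollary 2.** *Let $\mathcal U$ be $\mathring{\mathcal U}^2_\Gamma$ or $\mathcal U^2_\Gamma$, and let $A$ be a nonzero pencil that is positive semidefinite on $\mathcal U$. Then the instance in Theorem 4(b) satisfies*

$$\operatorname{sxdeg}(\mathcal X_\rho)=\operatorname{sxdeg}(\mathcal E)=w(A)+1.$$

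**Example 1.** Let $\Gamma=m=2$ and

$$A(u):=\begin{pmatrix}1+u_1&u_2\\u_2&1-u_1\end{pmatrix}.$$

This pencil is positive semidefinite on the unit disk. On the unit circle, it has rank one and infinitely many different ranges. All vectors in (1) lie in the range of $A(u)$, so finitely many lines do not suffice and $w(A)=2$. With $r=5$, we obtain a monotone uncertain LCP in 15 variables whose ρ-robust solutions for $\rho=9$ cannot be described by second-order cone constraints.

### 4.2. Three uncertain parameters

Theorem 2(c) shows that a pencil of large width on the three-dimensional ball must change its rank on the sphere. We now construct such pencils.

**Theorem 5.** *For every integer $p\ge1$, there is a pencil $A$ in three parameters, of order at most $37p^8$, that is positive semidefinite on the unit ball of $\mathbb R^3$ and has width at least $p/25$ on it.*

Let $\mathbb S$ be the unit sphere of $\mathbb R^3$, and write $s:=u_1$ and $t:=u_2$. We use the $p^3$ monomials

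$$F:=\{s^at^b:p\le a<2p,\ 0\le b<p^2\}$$

and collect them in a vector $\phi(u)\in\mathbb R^F$.

The idea is to recover $\phi\phi^\top$ from a pencil by a substitution that involves only $O(p^2)$ monomials, apart from multiples of $s^{2p}$. To this end, we adapt the linearization trick of Higman (1940) so that it preserves positive semidefiniteness on the sphere.

**Lemma 3.** *There are a pencil $A$ of order $N\le37p^8$, a polynomial matrix $K(u)\in\mathbb R^{N\times F}$, and a set $\mathcal S$ of at most $25p^2$ monomials in $u_1,u_2,u_3$ with the following properties.*

*(a) $A(u)\succeq0$ for $\|u\|_2\le1$.*

*(b) $K(u)^\top A(u)K(u)=\phi(u)\phi(u)^\top$ for $u\in\mathbb S$.*

*(c) Every nonzero entry of $K$ is a monomial that belongs to $\mathcal S$ or is divisible by $s^{2p}$.*

*Proof.* First, we write the products of monomials as words. For an ordered pair $(f,f')\in F^2$, we have $ff'=s^\alpha t^\beta$ with $2p\le\alpha<4p$ and $0\le\beta<2p^2$. Let $\beta=\beta_0+p\beta_1$ with $0\le\beta_0<p$ and $0\le\beta_1<2p$. We arrange the factors of $ff'$ in the order

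$$\zeta_1\zeta_2\cdots\zeta_r=\underbrace{t\cdots t}_{\beta_0}\ \underbrace{s\cdots s}_{\alpha}\ \underbrace{t\cdots t}_{p\beta_1},\qquad\zeta_i\in\{s,t\}. \tag{6}$$

The length satisfies $r\le6p^2$.

Second, we define $A$ by its quadratic form. There is one variable $\xi_f$ for every $f\in F$. Every pair $(f,f')$ has its own variables $X_i,Y_i\in\mathbb R^3$, $i\in[r]$. Let $z$ be the vector of all variables. Its length is $N\le p^3+p^6\cdot6\cdot6p^2\le37p^8$.

For a fixed pair, put $x_0:=\xi_f$ and $y_r:=\xi_{f'}$. For $i\in[r]$, let $x_i$ and $y_{i-1}$ denote the first components of $X_i$ and $Y_i$ if $\zeta_i=s$, and their second components if $\zeta_i=t$. Define

$$\Pi_{f,f'}:=\sum_{i=1}^r\Big(\|X_i\|_2^2-2x_{i-1}u^\top X_i+x_{i-1}^2+\|Y_i\|_2^2-2y_iu^\top Y_i+y_i^2\Big),$$

$$T_{f,f'}:=\sum_{i=1}^r\zeta_iy_ix_{i-1}-\sum_{i=1}^{r-1}y_ix_i,$$

$$z^\top A(u)z:=\sum_{(f,f')\in F^2}\big(T_{f,f'}+3p^2\,\Pi_{f,f'}\big).$$

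These expressions are quadratic forms in $z$ and affine in $u$, so $A$ is a pencil.

Third, we prove (a). For $u\in\mathbb S$, we have

$$\Pi_{f,f'}=\sum_{i=1}^r\Big(\|X_i-x_{i-1}u\|_2^2+\|Y_i-y_iu\|_2^2\Big)\ge\sum_{i=1}^r(\delta_i^2+\eta_i^2), \tag{7}$$

where $\delta_i:=x_i-\zeta_ix_{i-1}$ and $\eta_i:=y_{i-1}-\zeta_iy_i$. Solving these two recursions gives

$$x_r=ff'\,\xi_f+\sum_{i=1}^r\zeta_{i+1}\cdots\zeta_r\,\delta_i,\qquad y_i=\zeta_{i+1}\cdots\zeta_r\,\xi_{f'}+\sum_{j>i}\zeta_{i+1}\cdots\zeta_{j-1}\,\eta_j,$$

with empty products equal to one. Since $T_{f,f'}=y_rx_r-\sum_{i=1}^ry_i\delta_i$, it follows that

$$T_{f,f'}=ff'\,\xi_f\xi_{f'}-\sum_{i<j}\zeta_{i+1}\cdots\zeta_{j-1}\,\delta_i\eta_j. \tag{8}$$

All $|\zeta_i|$ are at most one. So the last sum has absolute value at most $\frac r2\sum_i(\delta_i^2+\eta_i^2)\le3p^2\,\Pi_{f,f'}$. Summing over all pairs yields

$$z^\top A(u)z\ge\sum_{(f,f')}ff'\,\xi_f\xi_{f'}=(\phi(u)^\top\xi)^2\ge0,\qquad u\in\mathbb S.$$

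As the ball is the convex hull of $\mathbb S$, this proves (a).

Fourth, let $K(u)\xi$ be the vector $z$ that has the given entries $\xi_f$ and, for every pair,

$$X_i=\zeta_1\cdots\zeta_{i-1}\,\xi_f\,u,\qquad Y_i=\zeta_{i+1}\cdots\zeta_r\,\xi_{f'}\,u,\qquad i\in[r].$$

Then $X_i=x_{i-1}u$ and $Y_i=y_iu$. For $u\in\mathbb S$, Equations (7) and (8) give $z^\top A(u)z=(\phi(u)^\top\xi)^2$, which is (b).

Finally, every nonzero entry of $K$ is either 1 or of the form $u_l\pi$, where $\pi$ is the product of a possibly empty prefix or suffix of a word (6). Suppose that $\pi$ is not divisible by $s^{2p}$. Since $\alpha\ge2p$, the prefix or suffix does not contain the whole middle block. Hence, $\pi$ is one of the following:

- a prefix $s^it^j$ with $0\le i<2p$ and $0\le j<p$;
- a suffix $t^j$ with $0\le j<2p^2$;
- a suffix $s^it^{pj}$ with $0\le i<2p$ and $0\le j<2p$.

These are at most $8p^2$ monomials. Let $\mathcal S$ consist of 1 and of their products with $u_1$, $u_2$, and $u_3$. Then $|\mathcal S|\le25p^2$, and (c) holds. □

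*Proof of Theorem 5.* Take the pencil from Lemma 3 and suppose that its width $k$ satisfies $25k<p$. Let $V_1,\dots,V_J$ be as in Definition 1, and let the columns of $Q_j$ be an orthonormal basis of $V_j$.

Write $K=K'+K''$, where $K'$ contains the entries from $\mathcal S$ and all entries of $K''$ are divisible by $s^{2p}$. For $c\in\mathbb R^F$, the polynomial identity $Q_j^\top K'(u)c\equiv0$ amounts to at most $k|\mathcal S|<p^3$ homogeneous linear equations in $p^3$ unknowns. It thus has a solution $c^j\ne0$. Consequently, there is a constant $C_1$ with

$$\|Q_j^\top K(u)c^j\|_2\le C_1|s|^{2p},\qquad u\in\mathbb S,\ j\in[J]. \tag{9}$$

Define $h_j(s,t):=\phi(u)^\top c^j$. This is a nonzero polynomial whose degree in $s$ is at most $2p-1$.

Let $C_2:=\max_{u\in\mathbb S}\operatorname{tr}A(u)$. Fix $u\in\mathbb S$ with $s\ne0$, so that $\phi(u)\ne0$, and take a decomposition (1) of $A(u)$. Lemma 3(b) gives

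$$\phi(u)\phi(u)^\top=\sum_i\big(K(u)^\top a_i\big)\big(K(u)^\top a_i\big)^\top.$$

Therefore, $K(u)^\top a_i=\gamma_i\phi(u)$ for numbers $\gamma_i$ with $\sum_i\gamma_i^2=1$. Since $\sum_i\|a_i\|_2^2\le C_2$, some index $i$ satisfies $\gamma_i\ne0$ and $\|a_i\|_2^2\le C_2\gamma_i^2$. The vector $a:=a_i/\gamma_i$ lies in some $V_j$ and satisfies

$$K(u)^\top a=\phi(u),\qquad\|a\|_2\le\sqrt{C_2}.$$

Using $a=Q_jQ_j^\top a$ and (9), we get

$$|h_j(s,t)|=\big|(Q_j^\top a)^\top Q_j^\top K(u)c^j\big|\le C_1\sqrt{C_2}\,|s|^{2p}.$$

We have shown that

$$\min_{j\in[J]}|h_j(s,t)|\le C_1\sqrt{C_2}\,|s|^{2p}\qquad\text{whenever }s\ne0\text{ and }s^2+t^2\le1. \tag{10}$$

There are only finitely many $t$ for which one of the polynomials $h_j(\cdot,t)$ vanishes identically. Fix any other $t\in(-1,1)$. Each $h_j(\cdot,t)$ is then nonzero and has degree at most $2p-1$. So there is an $\epsilon>0$ with $|h_j(s,t)|\ge\epsilon|s|^{2p-1}$ for all $j$ and all sufficiently small $s$. This contradicts (10) as $s\to0$. □

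**Remark 2.** Theorem 5 excludes decompositions into terms of small support with arbitrary dependence on $u$, whereas Netzer (2026) excludes those with affine dependence. His Hermitian examples have constant corank on the sphere (Proposition 4.1 there). Written as real pencils, they have width at most four by Theorem 2(c).

### 4.3. The dependence on Γ

We can now answer the question from the introduction.

**Theorem 6.** *Let $\Gamma\in[m]$. Then*

$$\kappa(\mathring{\mathcal U}^2_\Gamma)=\begin{cases}2,&\Gamma=1,\\3,&\Gamma=2,\\\infty,&\Gamma\ge3,\end{cases}\qquad\qquad\kappa(\mathcal U^2_\Gamma)=\begin{cases}2,&\Gamma=1,\\3,&\Gamma=m=2,\\\infty,&\Gamma\ge2,\ m\ge3.\end{cases}$$

*In the infinite cases, for every integer $p\ge1$ there is an instance satisfying Assumption 1, with symmetric matrices, three nonzero perturbation matrices, and $n\le37p^8+7$, such that $\operatorname{sxdeg}(\mathcal X_\rho)\ge p/25-2$ for $\rho=13$.*

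*Proof.* The upper bounds follow from Corollary 1, since the two sets coincide for $\Gamma=m=2$.

For the lower bounds, we set $M^l=0$ for all $l>m'$. This replaces $\mathcal U$ by its projection onto the first $m'$ coordinates, and we apply Theorem 4 with $m'$ parameters.

For $m'=1$, the constant pencil $A=(1)$ has width one, so Theorem 4(b) gives $\kappa\ge2$. For $\Gamma\ge2$ and $m'=2$, the projection is the unit disk, and Example 1 gives $\kappa\ge3$.

In the infinite cases, the projection for $m'=3$ is the unit ball of $\mathbb R^3$. For $\mathcal U^2_\Gamma$, this holds because $\|u\|_1\le\sqrt3\le\Gamma$ on that ball. Theorem 4(a), applied to the pencil from Theorem 5, gives an instance with $n\le37p^8+7$ and $\operatorname{sxdeg}(\mathcal X_{13})\ge p/25+1-3$. □

**Remark 3.** Theorem 6 concerns exact descriptions of the ρ-robust solutions and is not a statement about computational hardness. A single LMI of order $n+1$, together with second-order cone constraints, always suffices by Theorem 1. Moreover, replacing $M^0$ by $M^0+\epsilon I$ with any $\epsilon>0$ makes every instance second-order cone representable by Corollary 1.

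## 5. Conclusion

For LCPs that are monotone in every scenario, we determined the worst-case order of the LMIs in exact Γ-robust counterparts for both ellipsoidal uncertainty sets of Krebs et al. (2022). One deviating parameter leads to an SOCP, two lead to LMIs of order three, and three admit no bound that is independent of the dimension. The relevant quantity is the width of the scenario matrices. On a ball of fixed dimension, it can only be large if their rank changes on the boundary.

Two quantitative questions remain open. For three parameters, the worst-case order lies between $\Omega(n^{1/8})$ and $n+1$, and we do not know its exact growth. We also do not know how many second-order cones are needed in the positive definite case as the smallest eigenvalue tends to zero.
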